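# Approximate equilibria of price-capped electricity markets with moderate thermal losses: factor two under production bounds, no constant factor under transmission bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electricity market with thermal losses and production bounds may have no pure equilibrium. We determine how far it can be from having one. Suppose that nodal prices are capped, that costs are convex with marginal costs at most the caps, and that, for all admissible bids, no line is congested or dissipates more than 2/7 of its input. Then, on every network and for arbitrary production bounds, there are bids at which no producer can more than double its profit by deviating. This holds whether producers are paid nodal prices or their marginal bids. The factor two is optimal for both rules: for every $\alpha\in[1,2)$, already with linear bids and piecewise linear costs, it is NP-hard to distinguish markets with an exact equilibrium from markets with no $\alpha$-approximate one. If transmission bounds can be reached, no constant factor can be guaranteed.

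**Mathematics Subject Classification.** 91B26, 91A10, 90C33, 68Q17.

**Keywords.** Electricity market, thermal losses, production bounds, multi-leader-common-follower game, approximate Nash equilibrium.

## 1. Introduction

In a pool electricity market, producers submit bids and an Independent System Operator (ISO) computes the cheapest dispatch that the network allows. Escobar and Jofré [10] showed that thermal losses alone give the producers market power in this game; see also [2, 14]. Aussel, Červinka and Marechal [1] added production bounds. They observed that a producer at its bound may face a nodal price above its marginal bid, so that there are two natural revenue functions and two different games. They also derived necessary conditions for equilibria, extending [13]. The recent work [6] computes equilibria of a related model from first order conditions.

Such conditions leave aside whether an equilibrium exists. Production bounds are a classical obstacle, going back to Edgeworth: a producer may gain either by undercutting its rivals, or by exhausting their capacity and charging a high price for the rest. See [11] for electricity auctions. Congested lines have a similar effect [5, 15, 18]. On general lossless networks, pure equilibria have been obtained when no producer is indispensable, under further conditions such as the absence of congestion or the presence of several producers at each producing node [16, 18]. Approximate equilibria are known to exist in large replicated markets without a network [9]. A factor two guarantee for a different pricing game, with a restricted class of deviations, appears in [7]. We know of no such guarantee for the model of [1].

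Call a bid profile an $\alpha$-equilibrium if no producer can multiply its profit by more than $\alpha$. We study the model of [1] with one addition, a cap on nodal prices, and we allow all convex costs whose slopes do not exceed the caps. For both revenue functions we prove the following.

- If no line is ever congested or dissipates more than 2/7 of its input, a 2-equilibrium exists (Theorem 3.3). There is no further condition on the network, the demands or the production bounds. In particular, producers may be indispensable.
- In the same class of markets, deciding whether an $\alpha$-equilibrium exists is NP-hard for every $\alpha\in[1,2)$ (Theorem 4.1). The instances have linear bids and costs with at most two linear pieces.
- With transmission bounds, for every $\alpha$ there is a market without an $\alpha$-equilibrium (Theorem 5.1).

The existence proof uses the old idea that the spare capacity of rivals restrains a price increase, *cf.* [4]. The new ingredient is a reflection inequality. If every rival has at least as much spare capacity as output, or is at its price cap, then a producer gains no more revenue by lowering its price than it loses by raising it by the same amount. Holding half of its own capacity in reserve costs a producer at most half of its profit. A fixed point argument combines these two facts.

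The model and the residual demand of a producer are described in Section 2. Section 3 contains the existence theorem and an explicit bidding rule for linear costs and bids. Section 4 treats factors below two, and Section 5 treats transmission bounds.

We write $x^+=\max\{x,0\}$. Inequalities between vectors are componentwise, and $k\sim j$ means that nodes $j$ and $k$ are joined by a line.

## 2. The market model and the residual demand

### 2.1. Model and notation

The network is connected and has node set $\mathcal N$. The data are as follows.

* $D_j\ge0$ is the demand at node $j$, and $\sum_jD_j>0$.
* $L_{jk}>0$ is the loss coefficient of line $jk$. The flow from $j$ to $k$ is $t_{jk}=-t_{kj}$, and the loss $L_{jk}t_{jk}^2$ is shared equally by the two ends.
* $\overline Q_j\in[0,\infty)$ is the production bound of the producer at node $j$. A node without a producer has $\overline Q_j=0$.
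* Producer $j$ bids the function $a_jq+b_jq^2$, where $(a_j,b_j)\in[\underline A_j,\overline A_j]\times[\underline B_j,\overline B_j]$, $\underline A_j>0$ and $\underline B_j\ge0$. We speak of *linear bids* if all $\overline B_j$ vanish.
* The true cost $C_j$ is convex on $[0,\overline Q_j]$, with $C_j(0)=0$ and slopes in $[0,\overline A_j]$.

The number $\overline A_j$ also serves as the price cap at node $j$: the ISO may obtain emergency energy $u_j$ there at unit price $\overline A_j$. It solves

$$
\begin{aligned}
\min_{q,u,t}\quad&\sum_{j\in\mathcal N}\big(a_jq_j+b_jq_j^2+\overline A_ju_j\big)\\
\text{s.t.}\quad&0\le q_j\le\overline Q_j,\quad u_j\ge0,\quad q_j+u_j\ge D_j+\sum_{k\sim j}\Big(t_{jk}+\tfrac12L_{jk}t_{jk}^2\Big)\quad\forall j\in\mathcal N.
\end{aligned}\tag{2.1}
$$

In case of a tie, the producer has priority over emergency energy. Transmission bounds that are never reached have no effect, so we omit them until Section 5.

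An *outcome* is a solution of (2.1) that respects this priority, together with a multiplier $\lambda$ of the demand constraints. Outcomes exist, since (2.1) is convex, has bounded level sets and has strictly feasible demand constraints. Write $p_j=a_j+2b_jq_j$ for the marginal bid. The two games of [1, Sect. 2.3] have the profits

$$
(\mathrm{NEP}_1):\quad p_jq_j-C_j(q_j),\qquad\qquad(\mathrm{NEP}_2):\quad\lambda_jq_j-C_j(q_j).
$$

**Definition 2.1.** Let $\alpha\ge1$. Admissible bids together with an outcome form an *$\alpha$-equilibrium* if, for every producer, every admissible change of its bid and every resulting outcome, its new profit is at most $\alpha$ times its current profit. An *exact equilibrium* is a 1-equilibrium.

The bid $(\overline A_j,\underline B_j)$ never makes a loss. Hence all profits in an $\alpha$-equilibrium are nonnegative.

### 2.2. Nodal prices

For $\rho>0$ and a positive vector $\lambda$, put

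$$
g(\rho)=\frac{2\rho^2}{(1+\rho)^2}-\frac12,\qquad F_j(\lambda)=D_j+\sum_{k\sim j}\frac{g(\lambda_k/\lambda_j)}{L_{jk}} .
$$

The function $g$ is strictly increasing and $g(1)=0$.

For $0<s<\overline A_j$, let $S_j(s)$ be the set of maximizers of $sq-a_jq-b_jq^2$ over $[0,\overline Q_j]$. For $s=\overline A_j$ we add $[0,\infty)$ to this set of maximizers, and for $s>\overline A_j$ we put $S_j(s)=\emptyset$. The supply map $S_j$ is monotone. We say that $\lambda$ *clears* node $j$ if $F_j(\lambda)\in S_j(\lambda_j)$.

The next lemma collects standard properties of the dispatch, *cf.* [1, 6, 14].

**Lemma 2.2.** *The price vectors of outcomes are exactly the positive vectors that clear all nodes. Their entries are at least $\min_j\underline A_j$. The dispatch is unique and is given by*

$$
t_{jk}=\frac{\lambda_k-\lambda_j}{L_{jk}(\lambda_j+\lambda_k)},\qquad q_j=\min\Big\{F_j(\lambda),\ \overline Q_j,\ \frac{\overline A_j-a_j}{2b_j}\Big\},\tag{2.2}
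$$

*where the last term is omitted if $b_j=0$. For fixed $b$, the vector $q$ depends continuously on $a$.*

*Proof.* Minimizing the Lagrangian gives the formula for $t_{jk}$ whenever $\lambda_j+\lambda_k>0$. Let $Z$ be the set of nodes with price below $\min_j\underline A_j$. Nothing is supplied in $Z$, and every line leaving $Z$ carries a positive outward flow. Summing the demand constraints over $Z$ gives a contradiction unless $Z$ is empty.

Thus all demand constraints are active, $q_j+u_j=F_j(\lambda)$, and the KKT conditions reduce to the clearing of all nodes. The cheapest split of $F_j(\lambda)$ between $q_j$ and $u_j$ is (2.2). Every multiplier of a convex program is a multiplier for every solution, so the dispatch is unique. Continuity follows because prices stay in a compact set of positive vectors and clearing is a closed condition in $(a,\lambda)$. □

We shall often use the following part of the KKT conditions:

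$$
q_j>0\ \Rightarrow\ p_j\le\lambda_j,\qquad q_j<\overline Q_j\ \Rightarrow\ p_j\ge\lambda_j.\tag{2.3}
$$

In particular, the profit in $(\mathrm{NEP}_1)$ never exceeds the profit in $(\mathrm{NEP}_2)$.

**Remark 2.3.** Suppose that bids are linear, all $\overline A_j$ are equal, and $D_j<\overline Q_j$ for all $j$. With or without emergency energy, a node of highest price has $F_j(\lambda)\le D_j<\overline Q_j$, so its price is at most its bid. The price cap then changes nothing, and the outcomes are those of the model in [1].

### 2.3. Residual demand

We need a comparison principle of the kind familiar for M-functions [17].

**Lemma 2.4.** *Let $\lambda,\lambda'$ be positive vectors and $i\in\mathcal N$. Assume that $F_j(\lambda')\ge F_j(\lambda)$ for every $j\ne i$ with $\lambda'_j>\lambda_j$. Then $\lambda'\le\max\{1,\lambda_i'/\lambda_i\}\,\lambda$.*

*Proof.* Otherwise the largest ratio $\lambda_j'/\lambda_j$ exceeds 1 and is not attained at $i$. By connectedness, it is attained at a node $j$ that has a neighbour with a smaller ratio. Then $F_j(\lambda')<F_j(\lambda)$, a contradiction. □

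**Proposition 2.5.** *Fix a producer $i$ and the bids of its rivals. For each $s>0$ there is a unique positive vector $y(s)$ with $y_i(s)=s$ that clears all nodes $j\neq i$. Moreover,*

$$
y(s)\le y(s')\le\frac{s'}s\,y(s)\qquad\text{for }s\le s'.\tag{2.4}
$$

*The residual demand $r_i(s):=F_i(y(s))$ is continuous and nonincreasing.*

*Proof.* The map $F$ is the gradient of

$$
H(\lambda)=\sum_jD_j\lambda_j-\sum_{\text{lines }jk}\frac{(\lambda_j-\lambda_k)^2}{2L_{jk}(\lambda_j+\lambda_k)}.
$$

Take $\varepsilon>0$ smaller than $s$ and all $\underline A_j$. Maximize

$$
H(\lambda)-\sum_{j\ne i}\ \max_{0\le q\le\overline Q_j}(\lambda_jq-a_jq-b_jq^2)
$$

subject to $\lambda_i=s$ and $\varepsilon\le\lambda_j\le\overline A_j$ for $j\neq i$. If some prices of a maximizer were equal to $\varepsilon$, one such node $j$ would have a neighbour with a higher price. Then $F_j>0$, and raising $\lambda_j$ would increase the objective. So the lower bounds are inactive, and the first order conditions say that all $j\ne i$ are cleared.

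Since the $S_j$ are monotone, Lemma 2.4 applies in both directions to any two vectors that clear all $j\ne i$. This gives uniqueness and (2.4), hence continuity. Finally, $F_i(y(s'))\le F_i\big(\frac{s'}sy(s)\big)=F_i(y(s))$. □

Every outcome with these rival bids has $\lambda=y(\lambda_i)$ and $q_i\le r_i(\lambda_i)$, with equality if $\lambda_i<\overline A_i$. Two such outcomes therefore satisfy

$$
\lambda_i'>\lambda_i\ \Rightarrow\ q_i'\le q_i.\tag{2.5}
$$

Conversely, let $s\le\overline A_i$ and $0\le r_i(s)\le\overline Q_i$. Then any bid with $a_i+2b_ir_i(s)=s$ has an outcome with prices $y(s)$ and output $r_i(s)$.

## 3. Existence of 2-equilibria

The standing hypothesis of this section is

$$
L_{jk}|t_{jk}|\le\tfrac13\quad\text{on every line, for all admissible bids.}\tag{H}
$$

A line with flow $t>0$ receives $t+\frac12Lt^2$ and dissipates $Lt^2$. So (H) says that no line dissipates more than 2/7 of its input. By (2.2), it also says that the prices of all outcomes lie in the convex cone

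$$
\mathcal K=\{\lambda>0:\ \lambda_j\le2\lambda_k\text{ whenever }j\sim k\}.
$$

**Remark 3.1.** By Lemma 2.2, (H) holds if $\max_j\overline A_j\le2\min_j\underline A_j$. It also holds for a common cap of any size if every line satisfies $L_{jk}\sum_n(\overline Q_n-D_n)^+\le1/3$. Indeed, let $t_{jk}>0$. The nodes with price at most $\lambda_j$ use no emergency energy and import nothing from the other nodes. Summing their demand constraints gives $t_{jk}\le\sum_n(\overline Q_n-D_n)^+$.

### 3.1. A reflection inequality

The revenue $s\,r_i(s)$ need not be concave, because $r_i$ flattens when a rival reaches its bound. It does satisfy a midpoint inequality at outcomes with enough spare capacity.

**Proposition 3.2.** *Consider an outcome in which every node $j$ satisfies*

$$
q_j\le\overline Q_j/2\quad\text{or}\quad\lambda_j=\overline A_j.\tag{3.1}
$$

*Let $i\in\mathcal N$, and let $0<s^-\le s^+$ satisfy $s^-+s^+=2\lambda_i$ and $y(s^\pm)\in\mathcal K$. Then*

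$$
s^-r_i(s^-)+s^+r_i(s^+)\le2\lambda_i\,r_i(\lambda_i).
$$

*Proof.* We have $g''(\rho)=4(1-2\rho)/(1+\rho)^4$, so $g$ is concave on $[1/2,\infty)$. Its perspective $x_j\,g(x_k/x_j)$ is therefore concave on $\mathcal K$ for $k\sim j$, and so is $x\mapsto x_jF_j(x)$. Put $y^\pm=y(s^\pm)$, $f_j^\pm=F_j(y^\pm)$ and $z=(y^-+y^+)/2$. Then

$$
z_jF_j(z)\ge\tfrac12\big(y_j^-f_j^-+y_j^+f_j^+\big)\qquad\forall j\in\mathcal N.\tag{3.2}
$$

By (2.4), $y^-\le\lambda\le y^+$. Let $j\ne i$ be a node with $z_j>\lambda_j$. Then $y_j^-\le\lambda_j<y_j^+\le\overline A_j$. Hence $F_j(\lambda)=q_j\le\overline Q_j/2$ and $0\le f_j^-\le f_j^+$. We claim that

$$
f_j^-+f_j^+\ge2q_j.\tag{3.3}
$$

This is clear if $q_j=0$ or $f_j^+\ge\overline Q_j$. Otherwise $\lambda_j=a_j+2b_jq_j$, and $f_j^\pm<\overline Q_j$ implies $y_j^\pm\le a_j+2b_jf_j^\pm$. Therefore

$$
2a_j+4b_jq_j=2\lambda_j<y_j^-+y_j^+\le2a_j+2b_j(f_j^-+f_j^+),
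$$

which proves (3.3).

Since $(y_j^+-y_j^-)(f_j^+-f_j^-)\ge0$, the right side of (3.2) is at least $z_j(f_j^-+f_j^+)/2$. Thus $F_j(z)\ge F_j(\lambda)$ at every such node $j$. As $z_i=\lambda_i$, Lemma 2.4 yields $z\le\lambda$, and so $F_i(z)\le F_i(\lambda)$. Now apply (3.2) at node $i$. □

### 3.2. The existence theorem

**Theorem 3.3.** *Every market of Section 2.1 that satisfies (H) has admissible bids which, with any of their outcomes, form a 2-equilibrium of both $(\mathrm{NEP}_1)$ and $(\mathrm{NEP}_2)$.*

*Proof.* **Step 1: the bids.** Fix $b_j=\underline B_j$ for all $j$. Let $\pi_j(a)$ be the profit in $(\mathrm{NEP}_1)$, which is continuous by Lemma 2.2. The best profits obtainable by raising and by lowering the bid are

$$
U_j(a)=\max_{a_j\le a_j'\le\overline A_j}\pi_j(a_j',a_{-j}),\qquad W_j(a)=\max_{\underline A_j\le a_j'\le a_j}\pi_j(a_j',a_{-j}).
$$

Both are continuous, and $U_j\ge0$. Put

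$$
\Psi_j(a)=\max\{U_j(a)-W_j(a),\ q_j(a)-\overline Q_j/2\}.
$$

By Brouwer's theorem, some $a$ equals the projection of $a+\Psi(a)$ onto $\prod_j[\underline A_j,\overline A_j]$. At this point, $\Psi_j\le0$ unless $a_j=\overline A_j$, in which case $U_j=\pi_j\le W_j$. Likewise, $\Psi_j\ge0$ unless $a_j=\underline A_j$, in which case $W_j=\pi_j\le U_j$. Hence, for every $j$:

(i) $0\le U_j\le W_j$;

(ii) $U_j=W_j$ or $q_j\ge\overline Q_j/2$;

(iii) $q_j\le\overline Q_j/2$ or $a_j=\overline A_j$.

Take any outcome of these bids. By (iii) and (2.3), it satisfies (3.1), and $\lambda_j=p_j$ whenever $q_j>0$. So the current profit is $\pi_j$ in both games.

**Step 2: $W_i\le2\pi_i$ for every $i$.** We drop the index $i$ from scalar quantities, except for nodal prices. Let another bid $(a',b)$ give output $q'$ and marginal bid $p'$. By (2.3) and (2.5),

$$
q'>q\ \Rightarrow\ p'\le\lambda_i'\le\lambda_i\le p\ \text{ and }\ a'<a,\tag{3.4}
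$$

and the same holds with the two bids exchanged. Thus raising the bid cannot increase the output, while lowering it gives $q'\ge q$ and $p'\le p$.

The case $\overline Q=0$ is trivial. If $q=0<\overline Q$, then $U=0$, and $W=0$ by (ii). So let $q>0$, and put $c=C(q)/q\ge0$ and $m=p-c$. Then $\pi=mq$.

Let $q^-$, $p^-$ and $s^-$ be the output, marginal bid and nodal price for a deviation attaining $W$. Average costs are nondecreasing, so

$$
0\le W\le(p^--c)q^-\le mq^-.\tag{3.5}
$$

In particular $m\ge0$. Suppose that $W>2mq$. Then (3.5) gives $m>0$, $p^->c$ and $q^->2q$. Hence $q<\overline Q/2$, and $U=W$ by (ii). Moreover, $c<p^-\le s^-\le p$ by (3.4).

Let $q^+\in(0,q]$ and $p^+$ belong to a deviation attaining $U$. The concave function $\phi(v)=pv-C(v)$ satisfies $\phi(q^-)\ge W>\phi(q)$. It is therefore increasing on $[0,q]$, and

$$
2mq<U=(p^+-p)q^++\phi(q^+)\le(p^+-p)q^++mq.
$$

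It follows that $p^+>p+m$.

Put $s^+=2p-s^-$. Then $p\le s^+<p+m<p^+\le\overline A$. Since $\lambda_i=p<\overline A$, we have $r(p)=q$. The nodal price of the upward deviation is at least $p^+$, so $0<q^+\le r(s^+)\le q$. The coefficient $s^+-2b\,r(s^+)$ thus lies in $[a,\overline A]$, and bidding it produces the prices $y(s^+)$. By (H), both $y(s^+)$ and $y(s^-)$ lie in $\mathcal K$.

Proposition 3.2 now gives $s^-q^-\le s^-r(s^-)\le2pq$. Consequently

$$
W\le\Big(1-\frac c{s^-}\Big)s^-q^-\le\Big(1-\frac cp\Big)2pq=2mq,\tag{3.6}
$$

a contradiction. Together with (i), this shows that $\pi_i(a_i',a_{-i})\le2\pi_i(a)$ for all admissible $a_i'$.

**Step 3: arbitrary deviations.** Let producer $i$ bid any admissible $(a',b')$ and obtain output $q'>0$ at nodal price $s$. In either game it earns at most $sq'-C(q')$.

By (2.3) and $b\le b'$, the coefficient $a''=s-2bq'$ lies in $[a',\overline A]$. The same price vector clears all nodes when $i$ bids $(a'',b)$, and its marginal bid is then $s$. By (2.2) its output is still $q'$, except that it may be larger when $b=0$ and $s=\overline A$. In that case the extra output does not reduce the profit, since the slopes of $C$ are at most $\overline A$. Therefore

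$$
sq'-C(q')\le\pi_i(a'',a_{-i})\le2\pi_i(a).
$$

A deviation with zero output earns $0\le2\pi_i(a)$. □

The theorem concerns stability only. When capacity is scarce, the bids it provides may be close to the caps.

### 3.3. Linear costs and bids

Suppose that bids are linear and $C_j(q)=c_jq$ with $0\le c_j\le\overline A_j$. Brouwer's theorem can then be replaced by a monotone iteration. For $v\ge0$ let

$$
P_j(v,a)=\sup\{s\in(0,\overline A_j]:\ r_j(s)>v\},\qquad\sup\emptyset=0,
$$

where $r_j$ is computed from the rival bids $a_{-j}$. Put

$$
T_j(a)=\max\Big\{\underline A_j,\ \frac{c_j+P_j(0,a)}2,\ P_j\big(\overline Q_j/2,\,a\big)\Big\}.
$$

Thus a producer bids halfway between its cost and the price at which it would lose all demand. It bids more if this is needed to keep half of its capacity free.

**Proposition 3.4.** *Assume (H), linear bids and linear costs. The iterates of $T$ starting from $(\underline A_j)_{j}$ increase to a fixed point. Every fixed point of $T$ is a 2-equilibrium of both games.*

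*Proof.* By Lemma 2.4, $y(s)$ and $r_j(s)$ are nondecreasing in the rival bids. By uniqueness and compactness, they are also continuous in them. So $T$ is nondecreasing and lower semicontinuous, and the limit of the increasing iterates is a fixed point.

Let $a=T(a)$. If $q_j>\overline Q_j/2$, then $r_j(a_j)>\overline Q_j/2$. Since $a_j\ge P_j(\overline Q_j/2,a)$, this forces $a_j=\overline A_j$. So (3.1) holds, and $\lambda_j=a_j$ whenever $q_j>0$.

Fix a producer with $\overline Q>0$, drop its index, and write $P(v)$ for $P(v,a)$. Its output is $q=\min\{r(a)^+,\overline Q\}$. If $q>0$, then $a\le P(0)\le2a-c$, so its profit is nonnegative. Consider a deviation with positive profit, nodal price $s$ and output $q'$. Then $c<s\le P(0)\le2a-c$.

If $s\ge a$, then $q'\le q$ and the profit at most doubles. If $s<a$, then $a>\underline A$ and two cases remain. If $a=P(\overline Q/2)$, then $q\ge\overline Q/2\ge q'/2$, which suffices. If $2a-c=P(0)$, then $s^+=2a-s<P(0)$, so $0<r(s^+)\le r(a)=q$. Proposition 3.2 gives $sq'\le2aq$, and we conclude as in (3.6). □

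For $(\mathrm{NEP}_1)$, a version of Edgeworth's duopoly already shows that the factor two is optimal.

**Example 3.5.** Take $0<\eta<1/8$ and two nodes joined by a line with $L=\eta^2$. Let $D_j=(1+\eta)/2$, $\overline Q_j=1$ and $C_j(q)=q$, with linear bids in $[1,2]$. Then (H) holds, and the price cap is immaterial by Remark 2.3.

Consider an $\alpha$-equilibrium of $(\mathrm{NEP}_1)$ with $\alpha\le2$, and put $m_j=a_j-1$. Each producer earns at least $\eta$ by bidding 2, so $m_j\ge\eta/2$. A producer that bids $4L$ below its rival sells its whole capacity, since otherwise (2.2) would give it an export of at least 1. Hence

$$
m_2-4L\le\alpha m_1q_1,\qquad m_1-4L\le\alpha m_2q_2 .
$$

Multiplying these inequalities and using $q_1+q_2\le1+\eta+L$, we get

$$
\alpha\ge\frac{2(1-8\eta)}{1+\eta+\eta^2}.
$$

The right side tends to 2 as $\eta\to0$. △

## 4. Factors below two

We now show that two is the threshold for both revenue functions. The scheme of turning a game without approximate equilibria into a hardness proof is known from congestion games [8].

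**Theorem 4.1.** *Fix $\alpha\in[1,2)$. From a connected graph $\Gamma$ one can construct in polynomial time a market of Section 2.1 satisfying (H), with linear bids and costs having at most two linear pieces, such that for both $(\mathrm{NEP}_1)$ and $(\mathrm{NEP}_2)$:*

(i) *if $\Gamma$ is 3-colourable, the market has an exact equilibrium;*

(ii) *otherwise it has no $\alpha$-equilibrium.*

Since 3-colourability is NP-complete [12], the two cases are NP-hard to distinguish. In the construction, each vertex of $\Gamma$ is represented by a price. Duopolies attached to these prices become unstable unless the prices encode a proper colouring.

### 4.1. Construction of the market

All bounds $\underline A_j,\overline A_j$ will lie in $[1,2]$, so (H) holds. For $\rho\in[1/2,2]$ we have $\rho g'(\rho)=4\rho^2/(1+\rho)^3\in[8/27,16/27]$. Hence

$$
\tfrac18\le\partial_{x'}\,g(x'/x)\le1,\qquad\tfrac18\le-\partial_x\,g(x'/x)\le1\qquad\text{for }x,x'\in[1,2].\tag{4.1}
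$$

**Colours.** The colours are the numbers $1.2$, $1.3$ and $1.5$. Put $I=[1.2,1.5]$. Let $V$ be a vertex or an edge of $\Gamma$, regarded as a set of vertices. For $x_v\in I$, define

$$
\Delta_V(x,\beta)=1+K\sum_{v\in V}g(x_v/\beta),
$$

with a constant $K$ chosen below. Let $M_V(x)$ be the unique $\beta$ with $\Delta_V(x,\beta)=1$. This mean of the $x_v$ does not depend on $K$. The mean of two distinct numbers lies strictly between them, and $g(1.2/1.3)+g(1.5/1.3)>0$. So the mean of two distinct colours is never a colour.

For a vertex $V$, let $\Omega_V$ be the set of colours. For an edge $V$, let $\Omega_V$ be the set of means of two distinct colours. Fix $\zeta\in(0,0.1)$ such that these two sets are more than $4\zeta$ apart. Then

$$
\operatorname{dist}(M_V(x),\Omega_V)\le2\zeta\ \text{ for all }V\quad\Rightarrow\quad\Gamma\text{ is 3-colourable}.\tag{4.2}
$$

Indeed, give each $v$ a colour within $2\zeta$ of $x_v$. The mean along a monochromatic edge would be within $2\zeta$ of both sets.

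**Constants.** Choose an integer $K\ge16/\zeta$ and a rational $\eta\in(0,1/8)$ with

$$
(1-\eta)^2>\alpha\,\frac{1+5\eta}2.\tag{4.3}
$$

Put $\delta=\eta/(10K)$ and $\ell=\eta^2\delta/68$. Fix a rational grid in $[1.1,1.5]$ that contains both endpoints and has mesh at most $\eta/(2K)$. None of these choices depends on $\Gamma$.

**Tests.** Each vertex of $\Gamma$ is a node of the network. For every $V$ and every grid point $\beta$ with $\operatorname{dist}(\beta,\Omega_V)\ge\zeta$, we add a *test* $(V,\beta)$, consisting of a hub and two leaves.

* The hub $h$ has demand 1, no producer, and $\underline A_h=\overline A_h=\beta+\delta$. It is joined to each $v\in V$ by a line with loss coefficient $1/K$.
* Each leaf has no demand and is joined to $h$ by a line with loss coefficient $\ell$. Its producer has bound 1, cost $\beta q+\frac14(q-1+\eta)^+$ and bids in $[\beta+\eta\delta/8,\,2]$.

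**Vertices.** Let $\Lambda$ be $K$ times the largest number of hubs adjacent to a vertex.

* Node $v$ has demand $3\Lambda$, zero cost and bids in $I$.
* A twin node $v'$ has no demand, cost $1.5\,q$ and bids in $I$. It is joined only to $v$, by a line with loss coefficient $1/(32\Lambda)$.

Both have production bound $40\Lambda$, which exceeds $F_v$ and $F_{v'}$ for all prices in $[1,2]$.

Every $V$ has a test with $\beta=1.1$, so the network is connected. Its size is linear in that of $\Gamma$.

We record two facts about a test with leaves $1,2$, for prices $y$ in $[1,2]$. First,

$$
F_h(y)+F_1(y)+F_2(y)=\Delta_V(y,y_h)+(\text{losses on the two leaf lines}).\tag{4.4}
$$

Second, $F_j(y)=g(y_h/y_j)/\ell$ for a leaf $j$, so by (4.1)

$$
F_j(y)\ge0\iff y_j\le y_h,\qquad F_j(y)\le1\ \Rightarrow\ y_h\le y_j+8\ell.\tag{4.5}
$$

In particular, if the hub and a leaf are cleared, the price of the leaf is below its cap, and its line loses at most $\ell$.

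### 4.2. Proof of Theorem 4.1

*Proof of (i).* Let $x$ be a proper colouring. Let $v$ and $v'$ bid $x_v$, and give both nodes the price $x_v$. For each test, $|\beta-M_V(x)|\ge\zeta$, so $|\Delta_V(x,\beta)-1|\ge K\zeta/8\ge2$. There are two cases.

If $\Delta_V(x,\beta)\le-1$, give the hub and both leaves the price $\lambda_h\in(M_V(x),\beta)$ at which $\Delta_V(x,\lambda_h)=0$. The leaves bid arbitrarily and produce nothing.

If $\Delta_V(x,\beta)\ge3$, put $\lambda_h=\beta+\delta$. Give both leaves the bid and price $p$ defined by $g(\lambda_h/p)=(1-\eta)\ell$. Then each produces $1-\eta$, and $p\ge\beta+\delta/2$ by (4.5). By (4.4), $F_h\ge3-2K\delta-2>0$, and this amount is supplied as emergency energy.

These prices clear all nodes. Each twin produces nothing, and each vertex $v$ produces some $q\in[2\Lambda,4\Lambda]$. Every active producer is paid its bid in both games. A deviation with nodal price $s$ sells at most $r(s)$, at a unit revenue of at most $s$. We check that no deviation is profitable.

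*Twins and idle leaves.* A twin cannot earn a positive profit, because its unit cost equals its cap. An idle leaf can sell only at a price above its current nodal price, and (2.5) excludes this.

*Active leaves.* Since $0<p-\beta<1/4$, the output $1-\eta$ is optimal at price $p$. So no price $s\le p$ is better. For $s>p$, the hub stays at its cap, and (4.1) gives $r(s)\le1-\eta-(s-p)/(8\ell)$. As $s-\beta\ge8\ell$, we obtain $(s-\beta)r(s)\le(p-\beta)(1-\eta)$.

*Vertices.* Let $s\in I$. If $s<x_v$, then $y(s)\le\lambda$, and $y_{v'}(s)\le s$ because $F_{v'}\ge0$. So $r(s)\le q+\Lambda(x_v-s)$ by (4.1). Since $q\ge2\Lambda$, this gives $s\,r(s)\le x_vq$.

If $s>x_v$, then $y_{v'}(s)\le x_v$, because the twin is below its bound. By (2.4), the ratios $y_h(s)/s$ do not increase with $s$. So $r(s)\le q-4\Lambda(s-x_v)$ by (4.1). Since $q\le4\Lambda$, again $s\,r(s)\le x_vq$. □

*Proof of (ii).* Suppose that $\Gamma$ is not 3-colourable and that there is an $\alpha$-equilibrium with prices $\lambda$. Put $x_v=\lambda_v$.

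We first check that $x_v\in I$. If $x_v<1.2$, node $v$ supplies nothing. Its twin cannot export to it, since this would require production at a still lower price. So $F_v\ge2\Lambda>0$, a contradiction. The bound $x_v\le1.5$ is the cap.

By (4.2), some $V$ has $\operatorname{dist}(M_V(x),\Omega_V)>2\zeta$. As $\beta$ decreases from $M_V(x)$ to $M_V(x)-\zeta$, the value $\Delta_V(x,\beta)$ rises from 1 to at least 3, at a rate of at most $2K$. Hence there is a test $(V,\beta)$ with

$$
1+2\eta\le\Delta_V(x,\beta)\le1+3\eta.
$$

Put $m=\lambda_h-\beta\le\delta$. If $m<\eta\delta/8$, nothing would be supplied in this test, contrary to (4.4). So $m\ge\eta\delta/8$. An idle leaf has price $\lambda_h$, and an active leaf has a price between its bid and $\lambda_h$. Thus both leaf prices lie in $[\beta,\beta+\delta]$.

Number the leaves so that $q_1\le q_2$, and let $y(s)$ and $r(s)$ refer to leaf 1. For $s\in[\beta,\beta+\delta]$, (2.4) shows that each entry of $y(s)$ differs from that of $\lambda$ by at most $2\delta$. By (4.1) and $10K\delta=\eta$,

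$$
1+\eta\le\Delta_V(y(s),y_h(s))\le1+4\eta.\tag{4.6}
$$

Taking $s=\lambda_1$ in (4.4) and (4.6), we get $q_1\le(1+5\eta)/2<1-\eta$. Leaf 1 earns at most $mq_1$.

A leaf producing 1 would earn at most $\delta-\eta/4<0$. So $q_2<1$, and $a_2\ge\lambda_2\ge\lambda_h-8\ell$ by (2.3) and (4.5).

*Case 1: $m\le\eta\delta/4$.* Take $s=\beta+\delta/2>\lambda_1$. Then $r(s)\le q_1$, so $y_h(s)\le s+8\ell<\beta+\delta$, and the hub supplies nothing. Leaf 2 supplies at most 1, so $r(s)\ge\eta$ by (4.4) and (4.6). By bidding $s$, leaf 1 earns at least $\eta\delta/2>\alpha mq_1$.

*Case 2: $m>\eta\delta/4$.* Take $s_0=\lambda_h-17\ell$. Since $17\ell<\eta m$, we have $s_0-\beta>(1-\eta)m>\eta\delta/8$.

We claim that $r(s_0)>1$. Otherwise (4.5) gives $y_h(s_0)\le\lambda_h-9\ell$, which is below both $a_2$ and the cap of the hub. Then neither the hub nor leaf 2 supplies anything, and (4.4) and (4.6) give $r(s_0)\ge1+\eta$, a contradiction.

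Hence $r(s)=1-\eta$ for some $s\in(s_0,\lambda_1)$. By bidding $s$, leaf 1 earns at least $(1-\eta)^2m$, which exceeds $\alpha mq_1$ by (4.3).

In both cases the nodal price of the deviation equals the bid, so the contradiction applies to both games. □

**Remark 4.2.** The second piece of the leaf costs makes production at the bound unprofitable. The proof needs this in $(\mathrm{NEP}_2)$, where a producer at its bound benefits from the high bids of its rivals. We do not know the optimal factor for $(\mathrm{NEP}_2)$ when costs are restricted to be linear or quadratic.

## 5. Markets with transmission bounds

The proof of Theorem 3.3 works because each producer can keep its own capacity in reserve. No producer can do the same for a line. We now add the constraints $|t_{jk}|\le\overline T_{jk}$ to (2.1), and show that every constant factor is then lost. The game below is a smoothed Bertrand network in the sense of [3], with individual price caps.

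**Theorem 5.1.** *For every $\alpha\ge1$ there is a market with transmission bounds and $O(\alpha^{12})$ nodes that has no $\alpha$-equilibrium in either game. Bids are linear, costs are zero, (H) holds, and no production bound is ever reached.*

*Proof.* Given line weights $w_{jk}>0$ and numbers $d_j\ge0$, put

$$
L_{jk}=\frac2{3w_{jk}},\qquad\overline T_{jk}=\frac{w_{jk}}2,\qquad D_j=d_j+\frac5{12}\sum_{k\sim j}w_{jk},\qquad\overline Q_j=1+d_j+\sum_{k\sim j}w_{jk}.
$$

The transmission bounds enforce (H). Let $G(\rho)=\frac32g(\hat\rho)+\frac5{12}$, where $\hat\rho$ is the projection of $\rho$ onto $[1/2,2]$. Then $G$ is nondecreasing, vanishes for $\rho\le1/2$ and equals 1 for $\rho\ge2$.

The KKT conditions hold with $\lambda=a$, $u=0$, the flows (2.2) truncated at their bounds, and

$$
q_j=d_j+\sum_{k\sim j}w_{jk}\,G(a_k/a_j).
$$

As in Lemma 2.2, the dispatch is unique. By (2.3), the profit is $a_jq_j$ in both games. Line $jk$ therefore yields producer $j$ at most $w_{jk}\min\{a_j,2a_k\}$. It yields exactly $w_{jk}a_j$ if $a_j\le a_k/2$, and nothing if $a_j\ge2a_k$.

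Let $n$ be the least integer greater than $16\alpha^2$. Put

$$
K=n^6,\qquad s_k=2^{-k}n^{-2},\qquad\sigma=s_K/n^2,\qquad z=\sigma/(8n^2).
$$

The nodes are $X$, $Y$, $Z$ and the relays $k=1,\dots,K$. Their caps are $1$, $\sigma$, $z$ and $s_k$, respectively. Producer $Z$ can bid only $z$, and the lowest admissible bid of every other producer is $z/2$. Let $d_X=n$, and $d_j=0$ at all other nodes. The lines and their weights are

$$
w_{Xk}=\frac1{s_k},\qquad w_{kY}=\frac1{n^2\sigma},\qquad w_{XY}=\frac{n^2}\sigma,\qquad w_{kZ}=\frac1{nz},\qquad w_{YZ}=\frac{n^3}z .
$$

For all bids, the lines to the relays yield $X$ at most

$$
a_X\sum_{k:\ s_k>a_X/2}\frac1{s_k}\le4 .
$$

A relay earns at most $2/n^2$ from its line to $Y$ and at most $2/n$ from its line to $Z$. Suppose that $a$ is an $\alpha$-equilibrium.

*Case 1: $a_X\ge1/n$.* Relay $k$ can earn 1 by bidding $s_k$. So $a_k/s_k\ge1/\alpha-4/n\ge2/n$, and $a_k\ge2\sigma$ for all $k$.

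Then $Y$ can earn $K/n^2=n^4$ by bidding $\sigma$. Its current profit is at most $2n^4a_Y/\sigma+2n^3$. Hence $a_Y/\sigma\ge1/(2\alpha)-1/n\ge1/(4\alpha)$.

Now $X$ can earn $n^2/(8\alpha)$ by bidding $a_Y/2$. Its line to $Y$ currently yields nothing, so its profit is at most $n+4\le2n$. This contradicts $n>16\alpha^2$.

*Case 2: $a_X<1/n$.* Producer $X$ can earn $n$ by bidding 1. So its line to $Y$ must yield at least $n/\alpha-5\ge1$. This implies $a_X<2\sigma$ and $a_Y\ge\sigma/(2n^2)=4z$.

A relay then earns at most $6/n^2$ from its lines to $X$ and $Y$, whereas it can earn $1/(2n)$ by bidding $z/2$. Since $n>12\alpha$, its line to $Z$ must yield a positive amount. Thus $a_k<2z$ for all $k$.

It follows that $Y$ earns only from its line to $X$, and so at most $n^2$. It can earn $n^3/2$ by bidding $z/2$. This contradicts $n>2\alpha$. □
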